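\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\kW}{\mathcal W}
\newcommand{\kD}{\mathcal D}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\atanh}{atanh}

\title{Lee--Yang zeros of the cubic mean field Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting distribution of the Lee--Yang zeros of the mean field Ising model for every fixed three body coupling $K>0$ and two body coupling $J\in\R$. The zeros converge, without outliers, to a set of one of five shapes in the fugacity plane: a segment of the negative axis, a tripod, an arc, a loop, or a loop with a tail. Three curves in the $(K,J)$ plane separate these regimes. The first is the projection of the critical curve of the model, the second has the same parametrization at magnetizations larger than one, and the third is given by an equal area rule. We also find the density of the zeros, its edge exponents and the limiting proportion of real zeros. No arc of the limit set lies on a circle centred at the origin.
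\end{abstract}

\section{Introduction}

Yang and Lee \cite{YL} explained phase transitions by the accumulation of complex zeros of the partition function at a real value of the external field. For ferromagnetic pair interactions they proved that the zeros lie on the unit circle of the fugacity plane, so that only their density has to be found. A three body interaction destroys the spin flip symmetry behind this theorem. The location of the zeros then becomes part of the problem.

For the Curie--Weiss ferromagnet, Kabluchko \cite{Kab} identified the limiting law of the zeros with the free unitary normal distribution, and Li, Hu and Wang \cite{LHW} obtained local asymptotics. Shamis and Zeitouni \cite{SZ} studied the same model at complex temperature. Jalowy, Kabluchko and Marynych \cite{JKM} recover limiting zero distributions from the growth of coefficients, for polynomials whose zeros are known to be real. Without symmetry, Biskup, Borgs, Chayes, Kleinwaks and Koteck\'y \cite{BBCKK} locate the zeros when the partition function is given as a sum of metastable contributions, as it is for lattice models at low temperature.

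The real phase diagram of the cubic mean field model was found by Contucci, Mingione and Osabutey \cite{CMO} in zero field, and by Can and Dinh \cite{CD} for all three parameters. The critical curve in \cite{CD} is parametrized by the critical magnetization $t\in(0,1)$, and its couplings are
\begin{equation}\label{gamma}
K=\frac{t}{(1-t^2)^2},\qquad J=\frac{1-3t^2}{(1-t^2)^2}.
\end{equation}
These formulas also give admissible couplings for $t>1$, where nothing happens in the real phase diagram. Does this second branch mark a transition of the model? We show that it is exactly where the limiting zeros leave the negative real axis. This is one part of a description of the zeros for all $K>0$ and $J\in\R$. We know of no earlier determination of their limit for any $K\ne0$.

\paragraph{The model and its zeros.}
Let $u(m)=\frac K3m^3+\frac J2m^2$ and $x_k=2k/N-1$. The partition function of $N$ spins in the field $h$ is
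\[
Z_N(h)=\sum_{k=0}^N\binom Nk e^{N(u(x_k)+hx_k)}=e^{-Nh}P_N(z),\qquad z=e^{2h},
\]
where $P_N$ is a polynomial of degree $N$. Let $\nu_N$ give mass $1/N$ to each zero of $P_N$, counted with multiplicity. Replacing $K$ by $-K$ inverts the zeros, so we assume $K>0$.

For real $h$, the limiting pressure is the maximum over $[-1,1]$ of
\[
\phi_h(m)=u(m)+hm-I(m),\qquad
I(m)=\tfrac{1+m}2\log\tfrac{1+m}2+\tfrac{1-m}2\log\tfrac{1-m}2 .
\]
The stationary points solve $g(m)=h$, where $g(m)=\atanh m-u'(m)$. Put
\[
F_K(m)=\frac1{1-m^2}-2Km,\qquad
\tau(K)=\min_{|m|<1}F_K(m),\qquad \tau_-(K)=\max_{m>1}F_K(m).
\]
Then $\tau_-(K)<-2K<\tau(K)$. The graphs of $\tau$ and $\tau_-$ are the branches $0<t<1$ and $t>1$ of \eqref{gamma}.

We use the following part of \cite[Theorem 1.1]{CD}. Call a real field \emph{regular} if $\phi_h$ has a unique global maximizer and $\phi_h''<0$ there. If $J<\tau(K)$, all real fields are regular. If $J\ge\tau(K)$, exactly one is not, and we denote it by $S(K,J)$. At this field there are two nondegenerate global maximizers $m_1<m_2$ when $J>\tau(K)$, and a single quartically degenerate one when $J=\tau(K)$.

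\paragraph{Main result: the five shapes.}
Define
\[
\psi(m)=\frac{1+m}{1-m}\,e^{-2u'(m)},\qquad
A(m)=1-(1-m^2)u''(m)=(1-m^2)(F_K(m)-J).
\]
The function $F_K$ decreases from $+\infty$ to $-\infty$ on $(-\infty,-1)$. It is strictly convex on $(-1,1)$ and strictly concave on $(1,\infty)$. Hence the cubic $A$ has a simple root $r_0<-1$, and its other roots can be labelled so that
\[
\begin{cases}
1<r_1\le r_2&\text{if }J\le\tau_-(K),\\
\im r_1>0,\ r_2=\overline{r_1}&\text{if }\tau_-(K)<J<\tau(K),\\
-1<r_1\le r_2<1&\text{if }J\ge\tau(K).
\end{cases}
\]
For real $x\neq\pm1$ let $\tilde g(x)=\frac12\log\left|\frac{1+x}{1-x}\right|-u'(x)$. If $J>\tau_-(K)$, then $\tilde g$ decreases from $+\infty$ to $-\infty$ on $(1,\infty)$. Let $b_0>1$ solve $\tilde g(b_0)=\tilde g(r_0)$, and set
\begin{equation}\label{Theta}
\Theta(K,J)=\int_{r_0}^{b_0}\bigl(\tilde g(r_0)-\tilde g(x)\bigr)\,dx .
\end{equation}

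\begin{theorem}[Limiting Lee--Yang zeros]\label{main}
For each $K>0$, the equation $\Theta(K,J)=0$ has a unique solution $J=J_*(K)$. The function $J_*$ is smooth, with $J_*(0+)=0$ and $J_*'>2/3$.

Fix $K>0$ and $J\in\R$. Then $\nu_N$ converges weakly to a probability measure $\nu$ with compact support $\Gamma\subset\CC\setminus\{0\}$, and the zero set of $P_N$ converges to $\Gamma$ in the Hausdorff distance. The set $\Gamma$ is symmetric under conjugation and has the following form.
\begin{enumerate}
\item[(a)] \emph{Segment.} If $J\le\tau_-(K)$, then $\Gamma$ is the interval of the negative axis with endpoints $\psi(r_0)$ and $\psi(r_1)$.
\item[(b)] \emph{Arc.} If $\tau_-(K)<J<\tau(K)$, then $\Gamma=\mathcal C\cup\mathcal T$, where $\mathcal C$ is a simple arc with the nonreal endpoints $\psi(r_1),\psi(r_2)$. It meets $\R$ at a single point $z_*<0$.
\item[(c)] \emph{Loop.} If $J\ge\tau(K)$, then $\Gamma=\mathcal C\cup\mathcal T$, where $\mathcal C$ is a Jordan curve meeting each ray from the origin once. It meets $\R$ at $e^{2S(K,J)}$ and at a point $z_*<0$.
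\item[(d)] \emph{Tail.} In (b) and (c), $\mathcal T$ is empty if $J\ge J_*(K)$. If $J<J_*(K)$, then $z_*<\psi(r_0)<0$ and $\mathcal T=[z_*,\psi(r_0)]$.
\end{enumerate}
\end{theorem}

Since $\tau$ decreases from $\tau(0+)=1$, the graphs of $\tau$ and $J_*$ cross at a single value $K_*$. All five shapes therefore occur. As $J$ increases, they appear in the order
\[
\begin{array}{ll}
K<K_*:&\text{segment}\to\text{tripod}\to\text{arc}\to\text{loop},\\[2pt]
K>K_*:&\text{segment}\to\text{tripod}\to\text{loop with a tail}\to\text{loop}.
\end{array}
\]
Only the closing of the arc into a loop corresponds to a transition in the real phase diagram. The tail, which the Curie--Weiss model does not have, can occur with two ferromagnetic couplings: it is present whenever $0\le J\le 2K/3$.

\paragraph{Density and real zeros.}
For $0<\im h<\pi/2$, the equation $g(m)=h$ has exactly two solutions $a,b$ in the upper half plane, counted with multiplicity. In the variable $h$, the upper half of $\mathcal C$ is an arc of the set $\re\phi_h(a)=\re\phi_h(b)$, and the zeros have density $|a-b|/(2\pi)$ along it. Proposition~\ref{curves} identifies the arc, and Theorem~\ref{density} gives the behaviour of the density at its ends. Theorem~\ref{real} shows that the proportion of real zeros tends to $1$ exactly when $J\le\tau_-(K)$, and to $0$ exactly when $J\ge J_*(K)$.

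\paragraph{Proof strategy and organization.}
Section~\ref{sec:zeros} proves Theorem~\ref{main}. We write $Z_N$ as a N\"orlund--Rice integral \cite{FS} and choose the contour by the classical mountain pass principle \cite{dB}. The accumulation of zeros where two contributions have equal size is also a known mechanism \cite{BBCKK,Sok}. The main task is to decide which saddle points contribute, for all couplings and complex fields. This is possible because $\im u'(x+iy)=y\,u''(x)$ for a cubic $u$, which controls the integrand along vertical lines. Section~\ref{sec:appl} treats the density and the real zeros.

\paragraph{Notation.}
We write $\HH$ for the open upper half plane, on which $g$ and $\phi_h$ are defined by principal branches. We write $\Delta$ for the Laplacian and $\partial_w$ for the Wirtinger derivative. Constants may depend on $K$ and $J$.

\section{The limiting zero set}\label{sec:zeros}

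\subsection{Complex stationary points}

Put $h=w+i\pi/2$, so that $z=-e^{2w}$. The strip $\kW=\{|\im w|<\pi/2\}$ corresponds bijectively to $\CC\setminus[0,\infty)$. Real $w$ correspond to negative $z$, and $\kW_-=\{-\pi/2<\im w<0\}$ corresponds to $z\in\HH$. On $X=\CC\setminus[-1,1]$ define
\[
\Phi_w(m)=u(m)+wm-\frac12\int_{-1}^1\log(m-s)\,ds-1+\log2,\qquad R_w=\re\Phi_w .
\]
The function $\Phi_w$ is defined modulo $2\pi i$. The \emph{height} $R_w$ is continuous on $\CC$ and harmonic on $X$. We have
\[
\Phi_w'=w-f,\qquad f(m)=\frac12\log\frac{m+1}{m-1}-u'(m),\qquad f'(m)=\frac{A(m)}{1-m^2},
\]
and $\psi=-e^{2f}$. On $\HH$ we have $f=g-i\pi/2$ and $R_w=\re\phi_h$. On $X\cap\R$ we have $f=\tilde g$.

A \emph{saddle} of $w$ is a solution $m\in X$ of $f(m)=w$. We call $w\in\kW$ \emph{exceptional} if it has a multiple saddle. There are at most three such points. For a local holomorphic branch $m(w)$ of saddles, write $U_m(w)=R_w(m(w))$. This is the real part of a holomorphic function with derivative $m(w)$.

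For $m=x+iy$,
\begin{equation}\label{grad}
\partial_xR_w=\re(w-f),\qquad \partial_yR_w=\im(f-w),\qquad
R_w(m)-R_w(\bar m)=-2y\im w .
\end{equation}
For $y>0$,
\begin{equation}\label{imf}
\im f(x+iy)=-y\bigl(q_1(x,y)+u''(x)\bigr)=-\frac\pi2+y\bigl(q_2(x,y)-u''(x)\bigr),
\end{equation}
where
\[
q_1(x,y)=\frac12\int_{|s|<1}\frac{ds}{(x-s)^2+y^2},\qquad
q_2(x,y)=\frac12\int_{|s|>1}\frac{ds}{(x-s)^2+y^2}.
\]
Both functions decrease strictly to $0$ in $y$. Moreover, $q_1(x,0)=1/(x^2-1)$ for $|x|>1$ and $q_2(x,0)=1/(1-x^2)$ for $|x|<1$, and these values are infinite otherwise. It follows that, for all $y>0$,
\begin{equation}\label{barrier}
\begin{aligned}
&\im f(x+iy)>0&&\text{if }x\le r_0,\\
&\im f(r_1+iy)>0&&\text{if }J\le\tau_-(K),\\
&\im f(r_1+iy)<-\pi/2&&\text{if }J\ge\tau(K).
\end{aligned}
\end{equation}
Set $w_0=f(r_0)$, the maximum of $f$ on $(-\infty,-1)$. Let $\hat x=-J/(2K)$ be the zero of $u''$.

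\begin{proposition}[Location of the saddles]\label{saddles}
\leavevmode
\begin{enumerate}
\item[(a)] Every $w\in\kW$ has three saddles, counted with multiplicity. If $w\in\kW_-$, two lie in $\HH$ and one lies in the open lower half plane.
\item[(b)] If $J\le\tau_-(K)$ or $J\ge\tau(K)$, then for $w\in\kW_-$ the line $\re m=r_1$ strictly separates the two upper saddles.
\item[(c)] Let $J>\tau_-(K)$. Near the real axis, the upper saddles can be labelled $a(w),b(w)$ and extend continuously to real $w$. There $b(w)$ is real and decreases from $+\infty$ to $1$. For $w\le w_0$ we have $a(w)\in[r_0,-1)$. For $w>w_0$ we have $a(w)\in\HH$, and $\re a(w)$ is strictly increasing.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $|f|\to\infty$ at $\infty$ and at $\pm1$, and $|\im f|\to\pi/2$ at the points of $(-1,1)$. Thus $f:f^{-1}(\kW)\to\kW$ is proper, and the number of saddles is constant.

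Let $w\to+\infty$ along the real axis. Each saddle tends to $\infty$ or to $1$. The double pole at $\infty$ gives two saddles, namely $\hat x\pm i\sqrt{w/K}+o(1)$. The function $e^{-2f}$ extends conformally to a neighbourhood of $1$ and gives exactly one more. That saddle is real and has $f'<0$, so it moves into $\HH$ when $w$ moves into $\kW_-$. No saddle of a point of $\kW_-$ is real, so the count in each half plane is constant on $\kW_-$.

(b) By \eqref{barrier}, no upper saddle lies on the line. It is therefore enough to consider the values of $w$ just used, for which the upper saddles have real parts close to $1$ and $\hat x$. Since $u''(r_1)=1/(1-r_1^2)$, the point $r_1$ lies strictly between $1$ and $\hat x$.

(c) Here $f'<0$ on $(1,\infty)$, which gives $b$. For $w<w_0$ there are two more real saddles, one on each side of $r_0$. The right one has $f'<0$ and so continues into $\HH$. The two merge at $r_0$ when $w=w_0$. For $w>w_0$ the only real saddle is $b$, and the others are a conjugate pair $a,\bar a$.

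By \eqref{imf}, the equation $\im f(a)=0$ determines $\im a$ from $\re a$. Thus $w\mapsto\re a(w)$ is injective on $(w_0,\infty)$. It starts at $r_0$ and exceeds $r_0$ by \eqref{barrier}, so it is increasing.
\end{proof}

\subsection{The dominant saddles}

Let $\gamma$ be a cycle in $X$ with winding number one around $[-1,1]$. Since
$\prod_{j\ne k}(x_k-x_j)=(-1)^{N-k}(2/N)^Nk!(N-k)!$, the residue theorem gives
\begin{equation}\label{rice}
\begin{split}
i^{-N}Z_N\bigl(w+\tfrac{i\pi}2\bigr)
&=\frac{N!\,(2/N)^N}{2\pi i}\int_\gamma\frac{e^{N(u(m)+wm)}}{\prod_{j=0}^N(m-x_j)}\,dm\\
&=\frac{\sqrt{2\pi N}}{2\pi i}\int_\gamma e^{N\Phi_w(m)}G_N(m)\,dm .
\end{split}
\end{equation}
Here $G_N$ is holomorphic on $X$ and independent of $w$. By Stirling's formula and the trapezoidal rule for $\sum_j\log(m-x_j)$, it converges locally uniformly to $(m^2-1)^{-1/2}$.

Fix $w\in\kW$ and write $R=R_w$. For $c\in\R$, let $B_c$ be the union of $[-1,1]$ and of all components of $\{R>c\}$ that meet $[-1,1]$. Define
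\[
L=L(w)=\inf\{c:B_c\text{ is bounded}\},\qquad B=B_L .
\]
Directly from the definition,
\begin{equation}\label{Lbounds}
\min_{x\ge1}R(x)\le L\le\max_{[-1,1]}R .
\end{equation}
Near a simple saddle $m$ there is a conformal coordinate $\zeta$ with $\Phi_w=\Phi_w(m)+\zeta^2$. The set $\re\zeta^2>0$ consists of two \emph{ascending sectors}, and $\re\zeta^2<0$ consists of two \emph{descending sectors}. For nonexceptional $w$, call a saddle \emph{dominant} if it has height $L$ and exactly one of its ascending sectors lies in $B$. Let $\kD(w)$ be the set of dominant saddles.

\begin{lemma}\label{expansion}
Let $w\in\kW$ be nonexceptional. Then $B$ is bounded and $\kD(w)\ne\emptyset$. Uniformly for $v$ near $w$,
\begin{equation}\label{sum}
i^{-N}Z_N\bigl(v+\tfrac{i\pi}2\bigr)=\sum_{m\in\kD(w)}\bigl(c_m(v)+o(1)\bigr)e^{N\Phi_v(m(v))},
\end{equation}
where $m(v)$ continues $m$, and $c_m$ is holomorphic with $|c_m(v)|=|A(m(v))|^{-1/2}$.
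\end{lemma}

\begin{proof}
\emph{Boundedness.} For $m=\rho e^{i\theta}$ we have $R=\frac K3\rho^3\cos3\theta+O(\rho^2)$, and this expansion can be differentiated by $\partial_\theta$ and $\rho\partial_\rho$. Suppose that $R(m)>L$ and that $\rho$ exceeds a large constant $\rho_0$. Then $\cos3\theta>-1/2$. Rotate $m$ in the direction of increasing $\cos 3\theta$ until $\cos3\theta\ge1/2$, and then move radially outwards. The height increases along this unbounded path. Hence $B_c\subset\{|m|\le\rho_0\}$ for all $c>L$, and the same holds for $B=\bigcup_{c>L}B_c$.

\emph{Behaviour near $[-1,1]$.} Every point of $X$ close enough to $[-1,1]$ is joined to it by a path along which $R$ strictly increases. Near a point of $(-1,1)$ a vertical path works, by \eqref{grad}, because $\im f(x\pm i0)=\mp\pi/2$. Near $\pm1$ we have $\re f\to\pm\infty$, so we first move a small fixed horizontal distance towards the origin and then move vertically.

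\emph{Choice of the cycle.} Around each saddle of height $L$ take a small open disc $\{|\zeta|<\varepsilon\}$, with disjoint closures in $X$. Let $E$ be the closed set obtained from $[-1,1]\cup\{R\ge L\}$ by removing these discs. The compact set $E_1=E\cap\overline B$ is relatively open in $E$. At points of $[-1,1]$ this follows from the preceding paragraph, and at points of height greater than $L$ it is clear. At the remaining points $\nabla R\ne0$, so locally $\{R>L\}$ is connected and has closure $\{R\ge L\}$.

Thus $E_0=E\setminus E_1$ is closed. The usual grid construction gives a polygonal cycle $\gamma$ disjoint from $E$, with winding number $1$ on $E_1$ and $0$ on $E_0$. Outside the open discs, $R<L$ on $\gamma$. In particular, $\gamma$ enters and leaves each disc through the descending sectors.

By Cauchy's theorem, the part of $\gamma$ in the disc around $m$ can be replaced by boundary arcs in the descending sectors together with an integer multiple $n_m$ of the diameter $\re\zeta=0$. Up to sign, $n_m$ is the difference of the winding numbers on the two ascending sectors. So $n_m=\pm1$ if $m$ is dominant, and $n_m=0$ otherwise.

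If no saddle were dominant, the new cycle would lie in $\{R<c\}$ for some $c<L$. Its winding number would be one on the connected set $B_c$, which would then be bounded. This contradicts the definition of $L$.

Finally, use the new cycle in \eqref{rice}, with $w$ replaced by a nearby $v$. The part outside the diameters contributes $O(e^{N(L-\eta)})$ for some $\eta>0$. The saddle point method on each diameter gives the corresponding term of \eqref{sum}, with $|c_m|=|(m^2-1)f'(m)|^{-1/2}=|A(m)|^{-1/2}$.
\end{proof}

Real fields lie on the boundary of $\kW$ and need a separate, local argument.

\begin{lemma}\label{realfield}
Let $h_0$ be a regular real field with maximizer $m_*$, and let $m(h)$ be the local solution of $g(m)=h$ with $m(h_0)=m_*$. Uniformly in a complex neighbourhood of $h_0$,
\[
Z_N(h)=\bigl(A(m(h))^{-1/2}+o(1)\bigr)e^{N\phi_h(m(h))}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=N(1+m)/2$ and $T(m)=\binom N\kappa e^{N(u(m)+hm)}$, defined through the Gamma function. In a complex neighbourhood of $m_*$,
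\[
T(m)=\frac{1+O(1/N)}{\sqrt{\pi N(1-m^2)/2}}\,e^{N\phi_h(m)},\qquad
\re\phi_{h_0}(x+iy)\le\phi_{h_0}(x)+Cy^2 .
\]
Fix a small $\rho<\pi/C$. Choose $\alpha$ and $\beta$ within $2/N$ of $m_*-\rho$ and $m_*+\rho$, respectively, with $\kappa\in\mathbb Z+\frac12$ at both points. Let $\ell_\pm$ be the polygonal paths through $\alpha,\ \alpha\pm i\rho,\ \beta\pm i\rho,\ \beta$. The residue theorem for $T\cot\pi\kappa$ gives
\[
\frac2N\sum_{\alpha<x_k<\beta}T(x_k)=\int_\alpha^\beta T\,dm
+\sum_\pm\int_{\ell_\pm}\frac{T\,dm}{e^{\mp2\pi i\kappa}-1}.
\]
For large $N$, the denominators have modulus at least $\frac12e^{\pi N|y|}$ on $\ell_\pm$. So at $h=h_0$ the last two integrands, and the terms of $Z_N$ with $x_k\notin(\alpha,\beta)$, are $O(e^{N(\phi_{h_0}(m_*)-\eta)})$ for some $\eta>0$. The same holds with $\eta/2$ for $h$ near $h_0$. The saddle point method applied to the first integral gives the claim.
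\end{proof}

\begin{corollary}\label{limitU}
The functions $U_N(w)=N^{-1}\log|Z_N(w+i\pi/2)|$ converge in $L^1_{\rm loc}(\CC)$ to a subharmonic function $U$ with $U(\bar w)=U(w+i\pi)=U(w)$. The measure $\Delta U$ has no atoms. Its support $\Sigma$ contains no point corresponding to a regular real field. Near a nonexceptional $w\in\kW$,
\begin{equation}\label{max}
U=\max_{m\in\kD(w)}U_m .
\end{equation}
Such a point $w$ lies in $\Sigma$ if and only if $|\kD(w)|\ge2$. Otherwise its dominant saddle is $2\partial_wU(w)$.
\end{corollary}

\begin{proof}
By \eqref{sum}, $U_N$ converges near $w$ to the right side of \eqref{max}, except possibly on the curves where two branches have equal height. So it converges almost everywhere. A sequence of subharmonic functions that is locally bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function \cite[Theorem 4.1.9]{Hor}. Applied to subsequences of $U_N$, this gives the convergence and \eqref{max}. The symmetries are those of $U_N$.

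Since $U=L$ at nonexceptional points, \eqref{Lbounds} shows that $U$ is locally bounded below. This excludes atoms. The statement on real fields follows from Lemma~\ref{realfield}. The functions in \eqref{max} are harmonic, agree at $w$ and have distinct gradients there, which gives the last two assertions.
\end{proof}

We now restrict the saddles that can be dominant.

\begin{lemma}\label{select}
Let $w\in\kW$ be nonexceptional.
\begin{enumerate}
\item[(a)] If $w\in\kW_-$, then $\kD(w)\subset\HH$.
\item[(b)] If $J\le\tau_-(K)$ and $\im w\le0$, then $\re m\le r_1$ for all $m\in\kD(w)$.
\item[(c)] If $J>\tau_-(K)$, $w>w_0$ is real and $\re a(w)\ge b(w)$, then $\kD(w)=\{b(w)\}$.
\item[(d)] There is $M$ such that, for $|\re w|\ge M$, exactly one saddle lies in $\{|m|\le2\}$, and it is the only dominant one. As a function of $z$, it extends holomorphically to $0$ and $\infty$, with values $-1$ and $1$.
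\end{enumerate}
\end{lemma}

\begin{proof}
Since $B$ is bounded, no unbounded connected subset of $\{R>L\}$ meets $[-1,1]$. Let $m$ be dominant, and let $O_1\subset B$ and $O_2$ be the components of $\{R>L\}$ containing its ascending sectors. The set $O_2$ lies in $X$, so it is unbounded by the maximum principle. If $\im w\le0$, the folding map $x+iy\mapsto x+i|y|$ does not decrease $R$, by \eqref{grad}.

(a) If $\im m<0$, folding strictly increases the height of $m$. The image of $O_1\cup\{m\}\cup O_2$ is then an unbounded connected subset of $\{R>L\}$ meeting $[-1,1]$, a contradiction.

(b) If $\re m>r_1$, the folded image of $O_1$ meets the half line $\{r_1+iy:y\ge0\}$. By \eqref{grad} and \eqref{barrier}, $R$ increases along this half line. This gives the same contradiction.

(c) By \eqref{grad} and \eqref{imf}, $R$ strictly increases when we move vertically upwards from $a$, and also when we move from $a$ down to the real axis. From the point $\re a\ge b$ it increases further along the real axis to $+\infty$. These two unbounded paths leave $a$ through its two ascending sectors, so $a$ is not dominant. By symmetry, neither is $\bar a$.

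(d) The constants in this step are uniform in $w\in\kW$. We have $R\ge|\re w|-C$ on the ray $[1,\infty)$ if $\re w>0$, and on the ray $-1+e^{2\pi i/3}[0,\infty)$ if $\re w<0$. Hence $L\ge|\re w|-C$. For large $|\re w|$, the set $B$ can therefore meet the circle $|m|=2$ only at a point $m'$ with $\re m'\cdot\re w>0$.

Given such a point, take $\omega=1$ if $\re w>0$. If $\re w<0$, take $\omega=e^{\pm2\pi i/3}$, where $\pm\im m'\ge0$. The ray $m'+s\omega$, $s\ge0$, stays in $\{|m|\ge2\}$. Since $\omega^3=1$,
\[
\frac{d}{ds}R(m'+s\omega)\ge\tfrac12|\re w|+Ks^2-C(1+s)>0
\]
for large $|\re w|$. This contradicts the boundedness of $B$. So $B\subset\{|m|<2\}$, and all dominant saddles have $|m|\le2$. Every saddle solves $\psi(m)=z$. By Rouch\'e's theorem, this equation has exactly one solution in $\{|m|\le2\}$ when $z$ is close to $0$ or $\infty$, and that solution has the stated properties.
\end{proof}

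\subsection{The curves of zeros}

By Lemma~\ref{select}(d), $\Sigma\cap\kW$ is bounded. For $J>\tau_-(K)$ and real $w$, define
\[
\delta(w)=R_w(b(w))-R_w(a(w)).
\]

\begin{proposition}[Structure of the support]\label{curves}
\leavevmode
\begin{enumerate}
\item[(a)] If $J\le\tau_-(K)$, then $\Sigma\cap\kW$ is the real interval with endpoints $f(r_0)$ and $f(r_1)$.
\item[(b)] If $J>\tau_-(K)$, then $\delta$ has a smallest zero $w_*$. If $\delta(w_0)<0$, then $w_0<w_*$ and $\Sigma\cap\R=[w_0,w_*]$. Otherwise $\Sigma\cap\R=\{w_*\}$.
\item[(c)] If $J\ge\tau(K)$, then $\Sigma\cap\kW_-$ is the whole set on which the upper saddles have equal height. It is an analytic graph over $\im w$, with limit points $w_*$ and $S(K,J)-i\pi/2$ at its ends.
\item[(d)] If $\tau_-(K)<J<\tau(K)$, then $w_c=f(r_1)$ lies in $\kW_-$. The set $\Sigma\cap\kW_-$ consists of $w_c$ and one open analytic arc from $w_c$ to $w_*$, on which the upper saddles have equal height.
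\end{enumerate}
\end{proposition}

\begin{proof}
We use two observations. First, suppose that $U=U_m$ just below a real interval without exceptional points. Since $U(\bar w)=U(w)$, the normal derivative of $U$ jumps by $2\im m$ across the interval. So on it
\begin{equation}\label{linedensity}
\frac{\Delta U}{2\pi}=\frac{\im m(w)}{\pi}\,dw .
\end{equation}

Second, consider a horizontal segment in $\kW_-$ on which the upper saddles satisfy $\re a<\re b$. Suppose that $\kD=\{a\}$ at its left end and $\kD=\{b\}$ at its right end. The dominant saddle is continuous off $\Sigma$, so the segment meets $\Sigma$. On $\Sigma$ we have $U_a=U_b$ by Lemma~\ref{select}(a), while $U_b-U_a$ has derivative $\re(b-a)>0$ along the segment. Hence the segment meets $\Sigma$ exactly once, with $U=U_a$ to the left of that point and $U=U_b$ to the right.

(a) By Proposition~\ref{saddles}(b) and Lemma~\ref{select}(a),(b), the only dominant saddle in $\kW_-$ is the left upper saddle. Call it $a(w)$. Thus $\Sigma\cap\kW$ is real, and \eqref{linedensity} holds with $m=a$.

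For $r_0<x<r_1$ we have $A(x)>0$ and $x<\hat x$, so $0<-u''(x)<q_1(x,0)$. By \eqref{imf}, there is a unique $y(x)>0$ for which $w(x)=f(x+iy(x))$ is real. The function $y$ is continuous and tends to $0$ at $r_0$ and $r_1$. The saddle $x+iy(x)$ is simple, and its continuation into $\kW_-$ is an upper saddle to the left of $r_1$. It therefore equals $a(w(x))$. In particular, $x\mapsto w(x)$ is injective. By \eqref{barrier}, every nonreal boundary value of $a$ on $\R$ arises in this way. Now \eqref{linedensity} gives the claim.

(b) The continuous function $\delta$ has derivative $b-\re a$ away from $w_0$. By Proposition~\ref{saddles}(c), there is $w_1\in(w_0,\infty]$ such that $b-\re a$ is positive exactly on $(-\infty,w_1)$. We can choose $w_2\in(w_0,w_1)$ such that $\kD=\{b\}$ in a complex neighbourhood of $[w_2,\infty)$. This follows from Lemma~\ref{select}(c) and Corollary~\ref{limitU} if $w_1<\infty$, and from Lemma~\ref{select}(d) if $w_1=\infty$.

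For large $M'$ and small $\eta>0$, the second observation applies to every horizontal segment of the rectangle
\[
-M'\le\re w\le w_2,\qquad-\eta<\im w<0 .
\]
So, close to the real axis, $\Sigma\cap\kW_-$ is a single graph over $\im w$. By continuity it tends to a zero $w_*$ of $\delta$ in $(-\infty,w_1)$, an interval on which $\delta$ is strictly increasing. Formula \eqref{linedensity} holds with $m=a$ to the left of $w_*$ and with $m=b$ to the right. Since $b$ is real, and $a$ is nonreal exactly for $w>w_0$, part (b) follows.

(c) Label the upper saddles on all of $\kW_-$ so that $\re a<r_1<\re b$. Since $|r_1|<1$, Lemma~\ref{select}(d) shows that the second observation applies on every horizontal line. This gives a bounded graph, which is analytic by the implicit function theorem. One end was found in (b). Any limit point at the other end corresponds to a real field that is not regular, so it equals $S(K,J)-i\pi/2$.

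(d) The lower saddle is simple throughout $\kW_-$, so $w_c$ is the only possible exceptional point there. Put $\Sigma'=(\Sigma\cap\kW_-)\setminus\{w_c\}$, and denote the upper saddles locally by $a,b$. By \eqref{max}, $\Sigma'$ coincides near each of its points with the regular analytic curve $\{U_a=U_b\}$. It is thus a one dimensional submanifold of $\kW_-\setminus\{w_c\}$ without boundary, and it is relatively closed.

The set $\Sigma'$ is bounded. It stays away from the line $\im w=-\pi/2$, because all real fields are regular. By (b), it has exactly one end on the real axis. If $w_c\in\kW_-$, then $(a-b)^2$ has a simple zero at $w_c$. Hence $U_a-U_b=\pm\re\zeta^{3/2}$ in a conformal coordinate $\zeta$ centred at $w_c$. Near $w_c$, the set $\Sigma'$ is then a union of some of the three arcs on which this function vanishes.

The function $|U_a-U_b|$ is single valued and subharmonic on $\kW_-$. If it vanished on a Jordan curve, it would vanish inside the curve, which is impossible since $a\ne b$ away from $w_c$. So no component of $\Sigma'$ is a closed curve or has both ends at $w_c$. Every component must therefore run from $w_*$ to $w_c$. There is exactly one, since there is exactly one end at $w_*$. In particular $w_c\in\kW_-$.
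\end{proof}

\subsection{The tail and completion of the proof}

For real $w$ and $x$ we have $R_w(x)=u(x)+wx-I(x)$, where $I$ is extended to $\R$ by taking absolute values inside the logarithms. The extension is even, and $I(x)\le\log x+1-\log2\le x$ for $x\ge1$. Since $b_0=b(w_0)$, definition \eqref{Theta} reads
\[
\Theta(K,J)=R_{w_0}(b_0)-R_{w_0}(r_0)=\delta(w_0).
\]

\begin{proposition}\label{tail}
There is a smooth function $J_*:(0,\infty)\to(0,\infty)$ such that $\Theta(K,J)$ has the sign of $J-J_*(K)$ for all $J>\tau_-(K)$. It satisfies $J_*'>2/3$ and $J_*(0+)=0$.
\end{proposition}

\begin{proof}
The roots $r_0$ and $b_0$ are simple, so $\Theta$ is smooth. The integrand in \eqref{Theta} vanishes at both endpoints, and $\tilde g'(r_0)=0$. Therefore
\begin{equation}\label{dTheta}
\partial_J\Theta=\tfrac12(b_0-r_0)^2>2,\qquad
\partial_K\Theta=\tfrac13(b_0-r_0)^2(b_0+2r_0).
\end{equation}
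Put $\rho=-r_0>1$ and suppose that $b_0\ge\rho$. Then $\tilde g(\rho)\ge w_0=\tilde g(-\rho)$, so
$2w_0\le\tilde g(\rho)+\tilde g(-\rho)=-2K\rho^2$. Since $b_0$ minimizes $R_{w_0}$ on $(1,\infty)$,
\[
\Theta\le R_{w_0}(\rho)-R_{w_0}(-\rho)=\tfrac23K\rho^3+2w_0\rho\le-\tfrac43K\rho^3<0 .
\]
For $J\le0$ we have $\tilde g(\rho)>\tilde g(-\rho)$, hence $b_0>\rho$ and $\Theta<0$. By \eqref{dTheta}, $\Theta(K,\cdot)$ has a unique zero $J_*(K)>0$, which depends smoothly on $K$. At this zero we must have $b_0<\rho$, so $J_*'=\frac23(2\rho-b_0)>\frac23$.

Finally, fix $J>0$ and let $K\downarrow0$. Then $w_0\ge\tilde g(\hat x)\ge J^2/(4K)-1\to\infty$. In particular $R_{w_0}(b_0)>0$ for small $K$. Since $R_{w_0}$ is nondecreasing on $(-\infty,-1]$, we also have $R_{w_0}(r_0)\le R_{w_0}(-1)\le J/2-w_0<0$. Thus $\Theta>0$, that is, $J_*(K)<J$ for small $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
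The measure $\Delta U_N/(2\pi)$ gives mass $1/N$ to each zero. By Corollary~\ref{limitU}, $\nu_N$ converges vaguely on $\CC\setminus\{0\}$ to the image $\nu$ of one period of $\Delta U/(2\pi)$ under $z=-e^{2w}$. Its support $\Gamma$ is the image of $\Sigma$. Since $\psi=-e^{2f}$, Propositions~\ref{curves} and \ref{tail} give (a)--(d) and the properties of $J_*$.

It remains to show that each point $z_0$ of the Riemann sphere outside $\Gamma$ has a neighbourhood containing no zeros for large $N$. By compactness, this implies both the weak and the Hausdorff convergence. Put $V=U+\re h$ and $m=2\partial_wU$, regarded as functions of $z$. Lemmas~\ref{expansion} and \ref{realfield} give
\begin{equation}\label{strong}
\log|P_N|=NV-\tfrac12\log|A(m)|+o(1)
\end{equation}
locally uniformly off $\Gamma$, away from $0$, $\infty$ and the images of the exceptional points. This settles all but finitely many $z_0$.

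Suppose that $z_0\notin\Gamma$ comes from an exceptional point. Then $V$ is harmonic and $m$ is holomorphic near $z_0$. The identity $f(m(w))=w$ extends to that point by properness and gives $f'(m)\ne0$, so $A(m)\ne0$. At $z_0=0$, Lemma~\ref{select}(d) shows that $m$ and $2\partial_zV=(m+1)/(2z)$ are holomorphic, and $A(-1)=1$.

In both cases $NV-\frac12\log|A(m)|$ is harmonic in a full disc around $z_0$. By \eqref{strong}, the means of $\log|P_N|$ over two small circles centred at $z_0$, of radii $\varepsilon$ and $2\varepsilon$, differ by $o(1)$. By Jensen's formula, each zero in the smaller disc contributes $\log2$ to this difference, and no zero contributes negatively. So the smaller disc contains no zero for large $N$. The same argument for $z^{-N}P_N(z)$ treats $z_0=\infty$.
\end{proof}

\section{Density of the zeros and the number of real zeros}\label{sec:appl}

Throughout this section, $K>0$ and $J\in\R$ are fixed. Lengths and distances are measured in the variable $h$, or equivalently $w$. When $J\le\tau_-(K)$, the letter $a$ denotes the left upper saddle, as in the proof of Proposition~\ref{curves}(a).

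\subsection{Density and edge exponents}

The density measures the distance between the competing saddles, so it vanishes where they merge. A merger of two saddles gives the mean field Yang--Lee edge exponent $1/2$ \cite{Fis}. On both branches of \eqref{gamma}, three stationary points merge and the exponent is $1/3$.

\begin{theorem}[Density of the limiting measure]\label{density}
The measure $\nu$ has density $|a-b|/(2\pi)$ on the arc in $\kW_-$, the reflected density on the conjugate arc, and density $\im a/\pi$ on the real interval when there is one. Moreover, the following hold.
\begin{enumerate}
\item[(a)] At distance $d\to0$ from an endpoint $\psi(r_i)$ of the segment, the arc or the tail, the density is of order $d^{1/2}$. The one exception is the endpoint $\psi(r_1)$ when $J=\tau_-(K)$, where it is of order $d^{1/3}$.
\item[(b)] At distance $d\to0$ from $h=S(K,J)$, the density is of order $d^{1/3}$ if $J=\tau(K)$. It tends to $(m_2-m_1)/(2\pi)$ if $J>\tau(K)$.
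\item[(c)] No nontrivial arc of $\Gamma$ lies on a circle centred at $z=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Near the arc we have $U=\max(U_a,U_b)$. The gradient of $U_a-U_b$ is normal to the arc and has length $|a-b|$. Together with \eqref{linedensity} and the absence of atoms, this gives the densities.

(a) The two competing saddles, either $a,b$ or $a,\bar a$, tend to $r_i$. In a conformal coordinate $s$ at $r_i$ we have $f-f(r_i)=s^k$. Here $k=2$ if $r_i$ is a simple root of $A$, and $k=3$ in the stated exception. Distinct solutions of $s^k=w-f(r_i)$ are at distance of order $d^{1/k}$.

(b) Let $J=\tau(K)$. Then $g-S(K,J)=s^3$ in a conformal coordinate at the maximizer that is real and increasing on the real axis. For $\im h>0$, two of the three local solutions lie in $\HH$, so they are $a$ and $b$. If $J>\tau(K)$, then $g'(m_1)>0$ and $g'(m_2)>0$. Both maximizers continue into $\HH$, so $a\to m_1$ and $b\to m_2$.

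(c) The function $D=(a-b)^2$ is holomorphic on $\kW_-$. Suppose that a piece of the arc lies on a line $\re w=c$. The derivative of $U_a-U_b$ along this piece vanishes, so $a-b$ is real there. By reflection, $D(2c-\bar w)=\overline{D(w)}$ throughout $\kW_-$.

As $\re w\to\pm\infty$, Lemma~\ref{select}(a),(d) shows that one upper saddle stays bounded and the other has $|m|>2$. The latter satisfies $u'(m)=-w+O(1)$. Hence $D(w)\sim-w/K$ at both ends of $\kW_-$, which contradicts the reflection identity.
\end{proof}

\subsection{The proportion of real zeros}

Weak convergence does not distinguish real zeros from zeros close to the real axis. The expansion \eqref{sum} does, because it lets us count sign changes.

\begin{theorem}[Real zeros]\label{real}
The proportion of zeros of $P_N$ that are real converges to $\nu(\R)$. This limit is $1$ if $J\le\tau_-(K)$ and $0$ if $J\ge J_*(K)$. For $\tau_-(K)<J<J_*(K)$ it equals
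\[
\frac1\pi\int_{w_0}^{w_*}\im a(w)\,dw\in(0,1).
\]
\end{theorem}

\begin{proof}
The values of $\nu(\R)$ follow from Theorems~\ref{main} and \ref{density}. Since $\R$ is closed, the upper limit of the proportion is at most $\nu(\R)$.

For the lower bound, take a compact interval $Q$ in the interior of $\Sigma\cap\R$, without exceptional points. On $Q$ the saddles are $a$, $\bar a$ and a real one. The real saddle is not dominant. If $J>\tau_-(K)$, this holds because $\delta<0$ and $U=U_a$ on $Q$. If $J\le\tau_-(K)$, it lies to the right of $r_1$ by Proposition~\ref{saddles}(b), and Lemma~\ref{select}(b) applies. Hence $\kD=\{a,\bar a\}$ on $Q$.

After dividing $Q$ into finitely many pieces, \eqref{sum} gives, uniformly on each piece,
\[
i^{-N}Z_N\bigl(w+\tfrac{i\pi}2\bigr)e^{-NU(w)}=c(w)e^{iN\theta(w)}+\tilde c(w)e^{-iN\theta(w)}+o(1).
\]
Here $c\ne0$ and $\theta(w)=\im\Phi_w(a(w))$, so that $\theta'=\im a>0$. The left side is real, which forces $\tilde c=\bar c$. It therefore equals $2|c|\cos(N\theta+\arg c)+o(1)$, and it changes sign on $Q$ at least
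\[
\frac N\pi\int_Q\im a(w)\,dw-O(1)
\]
times. Exhausting $\Sigma\cap\R$, up to finitely many points, by finite unions of such intervals completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBCKK} M. Biskup, C. Borgs, J. T. Chayes, L. J. Kleinwaks and R. Koteck\'y, Partition function zeros at first-order phase transitions: a general analysis, \emph{Comm. Math. Phys.} 251 (2004), 79--131.
\bibitem{dB} N. G. de Bruijn, \emph{Asymptotic Methods in Analysis}, North-Holland, 1958.
\bibitem{CD} V. H. Can and V. T. Dang, Phase diagram and fluctuations in the cubic mean field Ising model, arXiv:2610.25653. (The second author is misnamed in the Introduction; ``Can and Dinh'' there should read ``Can and Dang''.)
\bibitem{CMO} P. Contucci, E. Mingione and G. Osabutey, Limit theorems for the cubic mean-field Ising model, \emph{Ann. Henri Poincar\'e} 25 (2024); arXiv:2303.14578.
\bibitem{Fis} M. E. Fisher, Yang--Lee edge singularity and $\phi^3$ field theory, \emph{Phys. Rev. Lett.} 40 (1978), 1610--1613.
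\bibitem{FS} P. Flajolet and R. Sedgewick, Mellin transforms and asymptotics: finite differences and Rice's integrals, \emph{Theoret. Comput. Sci.} 144 (1995), 101--124.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{JKM} J. Jalowy, Z. Kabluchko and A. Marynych, Zeros and exponential profiles of polynomials I, preprint, 2025.
\bibitem{Kab} Z. Kabluchko, Lee--Yang zeroes of the Curie--Weiss ferromagnet, unitary Hermite polynomials, and the backward heat flow, arXiv:2203.05533.
\bibitem{LHW} S. Li, T. Hu and D. Wang, Plancherel--Rotach asymptotics of unitary Hermite polynomials and distribution of Lee--Yang zeros of Curie--Weiss model, arXiv:2612.00653.
\bibitem{SZ} M. Shamis and O. Zeitouni, The Curie--Weiss model with complex temperature: phase transitions, \emph{J. Stat. Phys.} 172 (2018), 569--591.
\bibitem{Sok} A. D. Sokal, Chromatic roots are dense in the whole complex plane, \emph{Combin. Probab. Comput.} 13 (2004), 221--261.
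\bibitem{YL} C. N. Yang and T. D. Lee, Statistical theory of equations of state and phase transitions I, II, \emph{Phys. Rev.} 87 (1952), 404--409 and 410--419.
\end{thebibliography}

\end{document}
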